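\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\defeq}{\overset{\text{\tiny{def}}}{=}}

\begin{document}

\title{The Capacity of the One-Bit Deletion and Duplication Channel
to All Orders for Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-bit deletion and duplication channel acts on a block of $\ell$ bits. It
deletes a uniformly chosen bit with probability $p$, duplicates one with
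probability $q$, and is otherwise noiseless. Mirghasemi and Tchamkerten found its
capacity up to order $1/\ell$ when $p+q=o(1/\log\ell)$. We remove this restriction
and show that, as $\ell\to\infty$, the capacity is $1-(p+q)(\log\ell)/\ell$ plus an
asymptotic series in $1/\ell$, valid to all orders and uniformly over $p+q\le1$. The
coefficients are polynomials in $p$ and $q$, and that of $\ell^{-2}$ is given
explicitly. For the segmented channel, where many blocks are sent and their
boundaries are hidden from the receiver, we show that the known side information
lower bound is within $O(\ell^{-2})$ of capacity. This order is exact for fixed
$p,q$ with $0<p+q<1$.
\end{abstract}

\section{Introduction}
Fix an integer $\ell\ge1$ and numbers $p,q\ge0$ with $\theta\defeq p+q\le1$. The
segmented deletion and duplication channel cuts its binary input $\Xb$ into $s$
blocks of length $\ell$ and, independently in each block,
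\begin{itemize}
\item deletes a uniformly chosen bit, with probability $p$;
\item duplicates a uniformly chosen bit, with probability $q$;
\item does nothing, with probability $1-\theta$.
\end{itemize}
The receiver sees only the concatenation $\Yb$ of the resulting blocks. By
Dobrushin's theorem \cite{Dob}, the capacity in bits per input bit is
\begin{align}\label{eq:dob}
C=\lim_{s\to\infty}\frac{1}{s\ell\ln2}\max_{\Xb}I(\Xb;\Yb)\,,
\end{align}
where mutual information is in nats. Segmented errors were first considered by Liu
and Mitzenmacher \cite{LM}.

Let $E_j\in\{-1,0,1\}$ be the change in length of block $j$. A receiver that is told
$E^s=(E_1,\dots,E_s)$ faces $s$ independent uses of the single block channel. This
is the one-bit deletion and duplication channel, and we write $C_{SI}$ for its
capacity per input bit. With
$H_b(p,q)\defeq-p\log p-q\log q-(1-\theta)\log(1-\theta)$, the side information
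arguments of \cite{FD,W11,MT} give
\begin{align}\label{eq:si}
C_{SI}-H_b(p,q)/\ell\le C\le C_{SI}\,.
\end{align}

The main theorem of Mirghasemi and Tchamkerten \cite[Theorem 1]{MT} states that, if
$\theta\log\ell\to0$, then
\begin{align}\label{eq:MT}
C_{SI}=1-\theta\frac{\log\ell}{\ell}+\frac{p(K-1)+q(K+1)}{\ell}
+\theta\,O(\ell^{-2})+O\Big(\frac{\theta^2\log^2\ell}{\ell}\Big)\,,
\end{align}
where $K\defeq\sum_{j\ge1}2^{-j-1}j\log j\simeq1.2885$. Their converse treats the
three output lengths separately and relies on the noiseless case to keep the input
close to uniform. At $\theta=1$ it misses even the term $(\log\ell)/\ell$.

For $p=1$, Fertonani and Duman \cite{FD} computed $C_{SI}$ numerically for
$\ell\le22$. Singhvi et al.\ \cite{SSBY} studied the entropies of that channel under
uniform input and left the optimal input open. For i.i.d.\ deletions of small
probability, Kanoria and Montanari \cite{KM} expanded the capacity to second order
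by perturbing the uniform input, and Ramezani and Ardakani \cite{RA} treated i.i.d.\
duplications. Wang, Duman and Aktas \cite{W13} analyzed $C$ for $q=0$ and small
$p/\ell$. To our knowledge their work already contains the terms up to order $1/\ell$
of Corollary~\ref{cor} for $q=0$, so we claim no novelty for those terms in that case.

In this paper we expand $C_{SI}$ to every order in $1/\ell$, with no condition on $p$
and $q$. We also show that the lower bound in \eqref{eq:si} is tight up to
$O(\ell^{-2})$. The perturbative viewpoint is that of \cite{KM}. Solving the
Kuhn--Tucker conditions as equalities goes back to Muroga \cite{Mur} and was used for
sticky channels by Cheraghchi and Ribeiro \cite{CR}. Our main tool is an algebra of
runlength statistics on which the channel and its adjoint are close to the identity.
In this algebra the equalities can be solved to any order, even for $p=1$, where
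there are twice as many inputs as outputs.

We use the following notation. Rates and $H_b$ are in bits and $\log=\log_2$, while
$H$, $I$ and the divergence $D$ are in nats. A binary word $\xb$ has length $|\xb|$
and runlengths $r_1,r_2,\dots$. The mean over a uniform word of length $n$ is $\E_n$.
The single block channel is $W$, and $PW$ is its output distribution under input $P$.
Unless stated otherwise, $O(\cdot)$ refers to large lengths and is uniform in $(p,q)$.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them.
A lemma on runlengths is proved in the appendix.

\section{Main Results}\label{sec:main}
We begin with a pair of bounds on $C_{SI}$. They are an elementary variant of the
Kuhn--Tucker conditions in which a small set of inputs may be ignored.

\begin{proposition}\label{prop}
Let $P$ be a distribution on $\{0,1\}^\ell$ and let $\cG\subseteq\{0,1\}^\ell$ have
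$P(\cG)>0$. If $|D(W(\cdot|\xb)\|PW)-c|\le\eta$ for all $\xb\in\cG$, then
\begin{align*}
c-\eta+\ln P(\cG)\le \ell\,C_{SI}\ln2\le c+\eta+|\cG^c|e^{-c}\,.
\end{align*}
The mutual information of the input $P(\cdot|\cG)$ is at least the left-hand side.
\end{proposition}

\subsection*{Asymptotics}
Let $\kappa\defeq K\ln2$ and $\xi(j)\defeq j\ln j-\kappa j$, so that
$\sum_{j\ge1}2^{-j}\xi(j)=0$. Define the constants
\begin{align*}
B\defeq\sum_{j\ge1}\frac{j\,\xi(j)}{2^{j+1}}\simeq1.2082\,,\qquad
V\defeq\sum_{j\ge1}\frac{\xi(j)^2}{2^{j+1}}\simeq1.5986\,,
\end{align*}
and the functions
\begin{align*}
R(\xb)\defeq\sum_i r_i\ln r_i\,,\quad \bar R(\xb)\defeq\sum_i\xi(r_i)\,,\quad
S(\xb)\defeq1+\sum_i(r_i-2)\,,\quad F\defeq\theta\bar R-qS\,,
\end{align*}
where the sums are over the runs of $\xb$. As in \cite{MT}, let $L^\alpha_{SI}$ be the
rate, over the one-bit channel, of the symmetric first-order Markov input with uniform
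first bit and transition probability $\alpha$.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[i.] There are polynomials $a_1,a_2,\dots$ in $(p,q)$, all vanishing at the
origin, such that for every $k\ge1$, uniformly over $p+q\le1$,
\begin{align}\label{eq:main}
C_{SI}=1-\theta\frac{\log\ell}{\ell}+\sum_{j=1}^k\frac{a_j(p,q)}{\ell^j}
+\theta\,O(\ell^{-k-1})\,.
\end{align}
\item[ii.] The first two are $a_1=p(K-1)+q(K+1)$ and
\begin{align}\label{eq:a2}
a_2=\frac1{\ln2}\Big(\frac{V\theta^2}{2}-B\theta(1+q)-\frac{q(1-q)}2\Big)\,.
\end{align}
\item[iii.] For fixed $p,q$ with $p+q<1$, every capacity-achieving input $P^*$
satisfies
\begin{align*}
\sum_{\xb\in\{0,1\}^\ell}\big|P^*(\xb)-2^{-\ell}\big(1+F(\xb)/\ell\big)\big|
=O(\ell^{-1})\,.
\end{align*}
\item[iv.] Uniformly over $p+q\le1$,
\begin{align*}
C_{SI}-\max_\alpha L_{SI}^\alpha
=\frac{V-B^2}{2\ln2}\,\frac{\theta^2}{\ell^2}+O(\ell^{-3})\,,
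\qquad\frac{V-B^2}{2\ln2}\simeq0.1002\,.
\end{align*}
\end{itemize}
\end{theorem}

The case $k=1$ already removes both the hypothesis of \eqref{eq:MT} and its last error
term. The proof produces each $a_j$ by a finite recursion. We do not claim that the
series converges.

Part iv gives the exact asymptotic loss of the Markov lower bound that is optimized
numerically in \cite{MT}. The function $\xi$ and the constant $V$ also occur in the
second-order analysis of the i.i.d.\ deletion channel \cite[Theorem 1.1]{KM}, and that
paper proves a second-order loss for Markov inputs in its own setting.

As an illustration, for $p=1$ we get
$\ell C_{SI}\simeq\ell-\log\ell+0.2885-0.5899/\ell$. This equals $4.397$ for $\ell=7$
and $17.802$ for $\ell=22$. The numerical values from \cite{FD}, which are rounded up,
are $4.41$ and $17.81$.

Our second result concerns the channel without side information.

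\begin{theorem}\label{thm:seg}
There is an absolute constant $A$ such that, for all $\ell\ge1$ and $p+q\le1$,
\begin{align*}
\frac{\theta(1-\theta)}{2\ell^2}\le C-\Big(C_{SI}-\frac{H_b(p,q)}{\ell}\Big)
\le A\,\frac{\theta+H_b(p,q)}{\ell^2}\,.
\end{align*}
\end{theorem}

Combining Theorem~\ref{thm:seg} with \eqref{eq:main} for $k=1$ gives the following.

\begin{corollary}\label{cor}
Uniformly over $p+q\le1$,
\begin{align*}
C=1-\theta\frac{\log\ell}{\ell}+\frac{p(K-1)+q(K+1)-H_b(p,q)}{\ell}
+\big(\theta+H_b(p,q)\big)O(\ell^{-2})\,.
\end{align*}
\end{corollary}

The corresponding statement in \cite[Corollary 1]{MT} has remainder $O(\ell^{-1})$.
We do not determine the $\ell^{-2}$ term of $C$, except when $H_b(p,q)=0$ and hence
$C=C_{SI}$.

\section{Proofs}\label{sec:proofs}
Put $\eps\defeq1/\ell$, $(\pi_{-1},\pi_0,\pi_1)\defeq(p,1-\theta,q)$, and
\begin{align*}
\Phi\defeq(\ell-p+q)\ln2-\theta\ln\ell+\theta\kappa\,.
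\end{align*}
For $d\in\{-1,0,1\}$, let $W_d$ be the channel $W$ conditioned on output length
$\ell+d$, so that $W=\sum_d\pi_dW_d$. Two errors of the same type give the same output
exactly when they hit the same run. Hence
\begin{align}\label{eq:ent}
H(W_{\pm1}(\cdot|\xb))=\ln\ell-\eps R(\xb)=\ln\ell-\kappa-\eps\bar R(\xb)\,.
\end{align}
Note also that $S(\xb)=\sum_{i<|\xb|}\sigma_i$, where the \emph{sign} $\sigma_i$ is
$+1$ if $x_i=x_{i+1}$ and $-1$ otherwise.

We use two standard facts. The mutual information $I(P)$ of an input $P$ satisfies
\begin{align}\label{eq:gold}
I(P)=\sum_\xb P(\xb)D(W(\cdot|\xb)\|Q)-D(PW\|Q)
\end{align}
for every $Q$ whose support contains that of $PW$. For distributions $\nu,\nu_0$ and a
function $\phi$ on a finite set,
\begin{align}\label{eq:dv}
\E_\nu\phi\le D(\nu\|\nu_0)+\ln\E_{\nu_0}e^{\phi}\,.
\end{align}

\subsection{Proof of Proposition~\ref{prop}}
\subsubsection{Lower bound}
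Let $P'=P(\cdot|\cG)$. Then $P'W\le PW/P(\cG)$ pointwise, so
$D(P'W\|PW)\le-\ln P(\cG)$. Apply \eqref{eq:gold} to $P'$ with $Q=PW$.

\subsubsection{Upper bound}
Take any input and let $\gamma$ be its mass on $\cG$. Conditioned on $\cG$, the mutual
information is at most $c+\eta$ by \eqref{eq:gold}. Conditioned on $\cG^c$, it is at
most $\ln|\cG^c|$. With $h$ the binary entropy in nats, the mutual information is
therefore at most
\begin{align*}
h(\gamma)+\gamma(c+\eta)+(1-\gamma)\ln|\cG^c|
\le\ln\big(e^{c+\eta}+|\cG^c|\big)\le c+\eta+|\cG^c|e^{-c}\,.
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\ell\ge2$. For $\xb\in\{0,1\}^\ell$ and $\yb\in\{0,1\}^{\ell+d}$ define
\begin{align*}
T_d\phi(\xb)\defeq\sum_\yb W_d(\yb|\xb)\phi(\yb)\,,\qquad
T_d^*f(\yb)\defeq2^d\sum_\xb f(\xb)W_d(\yb|\xb)\,.
\end{align*}
Thus $W_d$ maps the input $2^{-\ell}f$ to the output $2^{-\ell-d}T_d^*f$, and
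\begin{align}\label{eq:adj}
\E_\ell[f\,T_d\phi]=\E_{\ell+d}[\phi\,T_d^*f]\,.
\end{align}
The operators $T_0$ and $T_0^*$ are the identity. Each of the other four has the form
\begin{align}\label{eq:edit}
T\phi(\xb)=c_T\,\eps\sum_\omega\phi(\omega\xb)\,,
\end{align}
where $\omega$ ranges over a family of edits of the argument:
\begin{itemize}
\item for $T_{-1}$, deleting any one bit, with $c_T=1$;
\item for $T_1$, duplicating any one bit, with $c_T=1$;
\item for $T_{-1}^*$, inserting either symbol in any slot, with $c_T=1/2$;
\item for $T_1^*$, deleting any bit that equals its successor, with $c_T=2$.
\end{itemize}
Counting edits gives $T1=1$ in the first three cases, and $T_1^*1=1+\eps S$.

Pad the runlength sequence of a word with infinitely many zeros on both sides. A
\emph{run statistic} is a function, defined on words of all lengths, of the form
\begin{align*}
G(\xb)=\sum_{i\in\mathbb Z}g(r_{i-w},\dots,r_{i+w})\,,
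\end{align*}
where $w$ is fixed, $g$ has at most polynomial growth, and $g=0$ when its central
argument is $0$. We call $G$ \emph{centered} if $\E_nG=O(1)$. Run statistics form a
vector space. It contains $|\xb|$, the constant $1$ (count the runs with $r_{i-1}=0$),
$\bar R$ and $S$.

\begin{lemma}\label{lem:run}
Let $G,G_1,\dots,G_m$ be run statistics.
\begin{itemize}
\item[a.] For each of the four families of edits,
$\xb\mapsto\sum_\omega\prod_{j=1}^m(G_j(\omega\xb)-G_j(\xb))$ is a run statistic.
\item[b.] $\E_n[G_1\cdots G_m]$ is a polynomial in $n$ plus $O((2/3)^n)$. Moreover,
$G-\mu|\xb|$ is centered for some constant $\mu$.
\item[c.] If $G$ is centered, then $(\E_n|G|^t)^{1/t}=O(\sqrt n)$ for every fixed
$t\ge1$.
\item[d.] $\E_n\bar R=-B+O((2/3)^n)$, $\E_n\bar R^2=Vn+O(1)$,
$\E_n[\bar RS]=Bn+O(1)$, $\E_nS=0$, and $\E_nS^2=n-1$.
\end{itemize}
\end{lemma}
The proof is in the appendix. In particular, $\bar R$ and $S$ are centered.

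For $k\ge0$, let $\cA_k$ consist of the finite linear combinations, with coefficients
polynomial in $(p,q)$, of monomials
\begin{align*}
\eps^aG_1\cdots G_m\,,\qquad 2a-m\ge k\,,
\end{align*}
where $a,m\ge0$ are integers and the $G_j$ are centered run statistics that do not
depend on $\ell,p,q$. Then $\cA_{k+1}\subseteq\cA_k$ and
$\cA_j\cA_k\subseteq\cA_{j+k}$. For functions on $\{0,1\}^{\ell+d}$, we write
$\phi\in\psi+\cA_k$ if $\phi-\psi$ is the restriction of one fixed element of $\cA_k$
for all $\ell,p,q$. Lemma~\ref{lem:run}.c and H\"older's inequality give, for every
fixed $t\ge1$,
\begin{align}\label{eq:norm}
(\E_{\ell+d}|\phi|^t)^{1/t}=O(\ell^{-k/2})\,,\qquad\phi\in\cA_k\,.
\end{align}

\begin{lemma}\label{lem:id}
If $\phi\in\cA_k$ and $T$ is any of the $T_d$ or $T_d^*$, then
$T\phi\in\phi+\cA_{k+1}$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:id}]
We may assume that $d\ne0$ and $\phi=\eps^aG_1\cdots G_m$. In \eqref{eq:edit}, write
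each $G_j(\omega\xb)$ as $G_j(\xb)$ plus its increment, and expand the product:
\begin{align*}
T\phi=(T1)\phi+\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}
(\eps M_J)\,\eps^a\prod_{j\notin J}G_j\,,\qquad
M_J(\xb)\defeq c_T\sum_\omega\prod_{j\in J}\big(G_j(\omega\xb)-G_j(\xb)\big)\,.
\end{align*}
Since $T1\in1+\cA_1$, the first term is in $\phi+\cA_{k+1}$. By
Lemma~\ref{lem:run}.a and b, $M_J$ is a multiple of $|\xb|$ plus a centered run
statistic. On the relevant words $\eps|\xb|$ equals $1$ or $1+d\eps$, so
$\eps M_J\in\cA_0$. Finally,
$\eps^a\prod_{j\notin J}G_j\in\cA_{k+|J|}\subseteq\cA_{k+1}$.
\end{IEEEproof}

The next lemma solves the Kuhn--Tucker equalities to any prescribed order.

\begin{lemma}\label{lem:solve}
Let $N\ge2$, and let $\Lambda(u)$ be the Taylor polynomial of $\ln(1+u)$ of degree $N$
at $0$. There is $f\in1+\eps F+\cA_2$ such that
\begin{align}\label{eq:res}
\rho_f\defeq\sum_d\pi_dT_d\big[\Lambda(T_d^*f-1)\big]-\theta\eps\bar R\in\cA_{N+1}\,.
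\end{align}
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:solve}]
Suppose that $f\in1+\cA_1$ and that $\rho_f$ is the restriction of $\rho\in\cA_k$,
with $k\ge1$. Put $f'=f-\rho$. By Lemma~\ref{lem:id}, $T_d^*f-1\in\cA_1$ and
$T_d^*f'\in T_d^*f-\rho+\cA_{k+1}$. Since $\Lambda(u)-u$ has only terms of degree at
least two,
\begin{align*}
\Lambda(T_d^*f'-1)\in\Lambda(T_d^*f-1)-\rho+\cA_{k+1}\,.
\end{align*}
Apply $T_d$, use Lemma~\ref{lem:id} again, and sum with the weights $\pi_d$. This gives
$\rho_{f'}\in\rho_f-\rho+\cA_{k+1}=\cA_{k+1}$.

Start from $f=1$, for which $\rho_f\in q\eps S-\theta\eps\bar R+\cA_2=-\eps F+\cA_2$.
The first step yields an element of $1+\eps F+\cA_2$, and all later corrections lie in
$\cA_2$. After $N$ steps, \eqref{eq:res} holds.
\end{IEEEproof}

We now prove the four parts of the theorem. Fix $N$, take $f$ from
Lemma~\ref{lem:solve}, and put $u_d\defeq T_d^*f-1\in\cA_1$ and $Z\defeq\E_\ell f$.

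\subsubsection{Part i}
Call a quantity \emph{negligible} if it is $O(\ell^{-M})$ for every $M$. Say that $\yb$
is an output of $\xb$ if $W_d(\yb|\xb)>0$ for $d=|\yb|-\ell$. Let $\cG$ be the set of
inputs $\xb$ such that
\begin{itemize}
\item $|\rho_f(\xb)|\le\ell^{-(N+1)/4}$;
\item $|u_{|\yb|-\ell}(\yb)|\le\ell^{-1/4}$ for every output $\yb$ of $\xb$;
\item $f(\xb')>0$ for every $\xb'$ that shares an output with $\xb$.
\end{itemize}
By \eqref{eq:norm} and Markov's inequality, an element of $\cA_k$ with $k\ge1$ exceeds
$\ell^{-k/4}$ in absolute value on a negligible fraction of words. We apply this to
$\rho_f$ and the $u_d$, including $u_0=f-1$. Each input has $O(\ell)$ outputs and each
output comes from $O(\ell)$ inputs, so $2^{-\ell}|\cG^c|$ is negligible.

Let $f_+=\max(f,0)$, $Z_+=\E_\ell f_+$ and $P=2^{-\ell}f_+/Z_+$. By \eqref{eq:norm},
$Z=1+O(\ell^{-1/2})$ and $\E_\ell f^2=O(1)$. Since $f>0$ on $\cG$, the Cauchy--Schwarz
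inequality shows that $Z_+-Z$ and $1-P(\cG)$ are negligible.

If $\xb\in\cG$ and $\yb$ is an output of $\xb$ of length $\ell+d$, the third condition
gives
\begin{align*}
PW(\yb)=\pi_d\,2^{-\ell-d}\big(1+u_d(\yb)\big)/Z_+\,.
\end{align*}
Using \eqref{eq:ent}, and then the first two conditions, we obtain for all $\xb\in\cG$
\begin{align*}
D(W(\cdot|\xb)\|PW)
&=\Phi+\ln Z_++\theta\eps\bar R(\xb)-\sum_d\pi_dT_d[\ln(1+u_d)](\xb)\\
&=\Phi+\ln Z+O(\ell^{-(N+1)/4})\,.
\end{align*}
Apply Proposition~\ref{prop} with $c=\Phi+\ln Z$. As $e^{-c}=O(\ell2^{-\ell})$, the term
$|\cG^c|e^{-c}$ is negligible. Hence
\begin{align}\label{eq:capZ}
\ell\,C_{SI}\ln2=\Phi+\ln Z+O(\ell^{-(N+1)/4})\,.
\end{align}

By Lemma~\ref{lem:run}.b, the mean of a monomial of $\cA_1$ is a Laurent polynomial in
$\ell$ plus a negligible term. This mean tends to $0$ by \eqref{eq:norm}, so only
negative powers of $\ell$ occur. Therefore, up to a negligible term, $Z-1$ is a
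polynomial in $\eps,p,q$ that is divisible by $\eps$. Expanding $\ln Z$ and taking $N$
large gives, for every $k$,
\begin{align}\label{eq:weak}
\mathcal E_k\defeq\ell\,C_{SI}\ln2-\Phi-\ln2\sum_{j=2}^ka_j(p,q)\ell^{1-j}
=O(\ell^{-k})\,,
\end{align}
with polynomials $a_j$. By uniqueness of asymptotic expansions, the $a_j$ do not depend
on $N$. They vanish at the origin because $C_{SI}=1$ there. The term $\Phi$ accounts
for the first two terms of \eqref{eq:main} and for $a_1=p(K-1)+q(K+1)$.

It remains to gain the factor $\theta$ in \eqref{eq:weak}. Let $\theta\le1/2$, let $P_0$
be the uniform input, and let $P'$ be an input at total variation distance $\delta$ from
$P_0$. Write $I=\sum_d\pi_dI_d$, where $I_d$ is the mutual information over $W_d$.
Pinsker's inequality gives $I_0(P')\le I_0(P_0)-2\delta^2$. The function
$D(W_d(\cdot|\xb)\|P_0W_d)$ takes values in $[0,\ell]$, so \eqref{eq:gold} for $W_d$
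gives $I_{\pm1}(P')\le I_{\pm1}(P_0)+\ell\delta$. Thus
\begin{align*}
0\le\ell\,C_{SI}\ln2-I(P_0)\le\max_\delta(\theta\ell\delta-\delta^2)\le\theta^2\ell^2\,.
\end{align*}
Along a ray from the origin of the $(p,q)$ plane, $I(P_0)-\Phi$ is proportional to
$\theta$. Hence, for $\theta\le1/2$,
\begin{align}\label{eq:ray}
\mathcal E_{2k+2}=b\,\theta+O(\theta^2\ell^2)\,,
\end{align}
where $b$ depends only on $k$, $\ell$ and the ray.

Let $\theta_0=\ell^{-k-2}$. By \eqref{eq:weak}, $\mathcal E_{2k+2}=O(\theta\ell^{-k})$
for $\theta\ge\theta_0$. Evaluating \eqref{eq:ray} at $\theta_0$ then gives
$b=O(\ell^{-k})$, so \eqref{eq:ray} yields the same bound for $\theta\le\theta_0$. Since
$a_j=O(\theta)$, we also have $\mathcal E_k-\mathcal E_{2k+2}=O(\theta\ell^{-k})$. This
proves \eqref{eq:main}.

\subsubsection{Part ii}
By Lemma~\ref{lem:id} and the values of $T_d^*1$, we have
$u_{-1},u_0\in\eps F+\cA_2$ and $u_1\in\eps(F+S)+\cA_2$. By \eqref{eq:adj},
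$\E_{\ell+d}u_d=Z-1$. Take the mean of \eqref{eq:res} and use \eqref{eq:adj} and
\eqref{eq:norm}:
\begin{align*}
\theta\eps\,\E_\ell\bar R
&=\sum_d\pi_d\E_{\ell+d}\big[(u_d-u_d^2/2)\,T_d^*1\big]+O(\eps^{3/2})\\
&=Z-1-\frac{\eps^2}2\E_\ell\big[(1-q)F^2+q(F+S)^2-2qS(F+S)\big]+O(\eps^{3/2})\,.
\end{align*}
In the second line we replaced $\E_{\ell+d}$ by $\E_\ell$ in the quadratic terms, which
costs $O(\eps^2)$ by Lemma~\ref{lem:run}.d. The last bracket equals $F^2-qS^2$, so the
same lemma gives
\begin{align*}
Z-1=\eps\Big(-\theta B+\frac{\theta^2V-2\theta qB+q^2-q}{2}\Big)+O(\eps^{3/2})\,.
\end{align*}
Inserting this in \eqref{eq:capZ}, with $N\ge5$, proves \eqref{eq:a2}.

\subsubsection{Part iii}
Take $N=7$ and $P'=P(\cdot|\cG)$. By Proposition~\ref{prop} and \eqref{eq:capZ},
$I(P')\ge\ell C_{SI}\ln2-O(\eps^2)$. The Kuhn--Tucker conditions
\cite[Theorem 4.5.1]{Gal} give $D(W(\cdot|\xb)\|P^*W)\le\ell C_{SI}\ln2$ for all $\xb$.
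Hence \eqref{eq:gold}, applied to $P'$ with $Q=P^*W$, yields
\begin{align*}
(1-\theta)D(P'\|P^*)\le D(P'W\|P^*W)=O(\eps^2)\,.
\end{align*}
For fixed $\theta<1$, Pinsker's inequality gives $\|P'-P^*\|_1=O(\eps)$. Also
$\|P'-2^{-\ell}(1+\eps F)\|_1=O(\eps)$, because $f-1-\eps F\in\cA_2$, $Z=1+O(\eps)$, and
the contribution of $\cG^c$ is negligible.

\subsubsection{Part iv}
For the Markov input $\Xb$, the signs are i.i.d.\ with mean $\beta=1-2\alpha$. Let
$\Yb^{(d)}$ be the output of $W_d$, and let $D_d$ be its divergence from the uniform
distribution on $\{0,1\}^{\ell+d}$. By \eqref{eq:ent},
\begin{align*}
\Gamma(\beta)\defeq\ell L^\alpha_{SI}\ln2-\Phi
=\theta\eps\,\E\bar R(\Xb)-\sum_d\pi_dD_d\,.
\end{align*}
The mean number of runs of length $j<\ell$ is
$(1-\alpha)^{j-1}(2\alpha+(\ell-j-1)\alpha^2)$, and for $j=\ell$ it is
$(1-\alpha)^{\ell-1}$. For $|\beta|\le1/2$, Taylor expansion at $\alpha=1/2$ therefore
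gives
\begin{align*}
\eps\,\E\bar R(\Xb)
&=\sum_{j\ge1}\xi(j)(1-\alpha)^{j-1}
\big(\alpha^2+\eps(2\alpha-(j+1)\alpha^2)\big)+O(\eps^2)\\
&=B\beta-B\eps+O(\beta^2+\eps^2)\,.
\end{align*}

Since $\E_{\ell+d}e^{\lambda S}\le e^{\ell\lambda^2/2}$ for all real $\lambda$,
\eqref{eq:dv} gives $D_d\ge\eps(\E S(\Yb^{(d)}))^2/2$. A duplication inserts a sign $+1$.
A deletion removes an end sign or replaces two adjacent signs by their product. So
$\E S(\Yb^{(d)})=\ell\beta+\mathbf 1\{d=1\}+O(|\beta|)$, and
\begin{align}\label{eq:Dlow}
\sum_d\pi_dD_d\ge\ell\beta^2/2+q\beta+q\eps/2-O(\beta^2+\eps^2)\,.
\end{align}
For $|\beta|>1/2$ this gives $\Gamma(\beta)\le\ln\ell-\ell/8+O(1)$. For $|\beta|\le1/2$ it
bounds $\Gamma(\beta)$ by a concave quadratic in $\beta$. Maximizing,
\begin{align}\label{eq:markov}
\max_\beta\Gamma(\beta)\le\eps\big((\theta B-q)^2/2-\theta B-q/2\big)+O(\eps^2)\,.
\end{align}

Conversely, take $\beta=(\theta B-q)\eps$. Then $D_0=\ell\beta^2/2+O(\eps^2)$. As
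$W_{-1}$ preserves uniformity, data processing gives $D_{-1}\le D_0$. The probability of
an input depends only on its number of runs, which a duplication preserves. Together with
$T_1^*1=1+\eps S$, this gives $D_1=D_0+\E\ln(1+z)$, where $z=\eps(S(\Xb)+1)$. Now
$\ln(1+z)\le z-z^2/2+z^3/3$, and
\begin{align*}
\E z=\beta+\eps+O(\eps^2)\,,\qquad\E z^2=\eps+O(\eps^2)\,,\qquad\E z^3=O(\eps^2)\,.
\end{align*}
So \eqref{eq:Dlow} is tight up to $O(\eps^2)$ at this $\beta$, and \eqref{eq:markov} is an
equality. Subtracting it from $\ell C_{SI}\ln2-\Phi=\eps a_2\ln2+O(\eps^2)$ leaves
$\eps\theta^2(V-B^2)/2+O(\eps^2)$, as claimed.

\subsection{Proof of Theorem~\ref{thm:seg}}
Let $\Xb_j$ be the $j$-th input block and $\Yb_j$ its image, so that
$\Yb=\Yb_1\cdots\Yb_s$. We abbreviate $H_b(p,q)$ to $H_b$.

\subsubsection{Lower bound}
By symmetry and concavity, $W$ has a capacity-achieving input that is invariant under
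complementing all bits. Draw the blocks independently from it. Then
\begin{align*}
I(\Xb;\Yb)=I(\Xb;\Yb,E^s)-I(\Xb;E^s|\Yb)
\ge s(\ell C_{SI}-H_b)\ln2+H(E^s|\Xb,\Yb)\,.
\end{align*}
Call the pair of blocks $(2i-1,2i)$ \emph{ambiguous} if the two bits next to their common
boundary are equal, exactly one of the two blocks has an error, and this error hits one of
those two bits. This has probability $\theta(1-\theta)\eps$.

Reveal $\Xb$, the set of ambiguous pairs, and the types and positions of all errors, except
for which of the two bits is hit in each ambiguous pair. These data determine $\Yb$. Given
them, the hidden choices are independent fair bits, and $E^s$ determines these bits. Hence
$H(E^s|\Xb,\Yb)\ge\lfloor s/2\rfloor\theta(1-\theta)\eps\ln2$, and \eqref{eq:dob} gives the
bound.

\subsubsection{Upper bound}
For $\ell$ below any fixed constant, the bound follows from $C\le C_{SI}$ by enlarging $A$.
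So let $\ell$ be large, let $\Xb$ be any input, and put
\begin{align*}
\Delta\defeq\E|\Yb|\ln2-H\big(\Yb\,\big|\,|\Yb|\big)\ge0\,.
\end{align*}
This is the divergence of $\Yb$ from a uniform word, given its length. We have
$H(\Yb|\Xb)=\sum_jH(\Yb_j|\Xb_j)-H(E^s|\Xb,\Yb)$, and $|\Yb|$ takes at most $2s+1$ values.
So \eqref{eq:ent} gives
\begin{align}\label{eq:conv}
I(\Xb;\Yb)\le s(\Phi-H_b\ln2)+\theta\eps\sum_j\E\bar R(\Xb_j)
+H(E^s|\Xb,\Yb)-\Delta+\ln(2s+1)\,.
\end{align}
We bound the second and third terms in two lemmas. Their constants do not depend on $s$ or
on the input.

\begin{lemma}\label{lem:R}
For large $\ell$, we have
$\theta\eps\sum_j\E\bar R(\Xb_j)\le\Delta/2+O(s\theta\eps)+1$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:R}]
Let $\varphi(r)=r\ln\min(r,\ell+1)$ and $\tilde R=\sum_i\varphi(r_i)$. Since
$\varphi(r)/r$ is nondecreasing, merging runs cannot decrease $\tilde R$. So
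$\tilde R(\Yb)\ge\sum_jR(\Yb_j)$. A duplication does not decrease $R$, and a deletion in a
run of length $r$ decreases it by at most $1+\ln r$. Thus
$\E R(\Yb_j)\ge(1-p\eps)\E R(\Xb_j)-p$. With $\lambda=2\theta/(\ell-p)$, we obtain
\begin{align}\label{eq:RY}
\theta\eps\sum_j\E R(\Xb_j)\le\frac\lambda2\big(\E\tilde R(\Yb)+sp\big)\,.
\end{align}

Let $z_r=\lambda(\varphi(r)-\kappa r)$. Then $\sum_{r\ge1}2^{-r}z_r\le0$ and, for large
$\ell$, $|z_r|\le\min(\lambda r^2,r/4)$. From $e^z\le1+z+z^2e^{|z|}$ we get
$\sum_r2^{-r}e^{z_r}\le1+c_0\lambda^2$ for an absolute constant $c_0$. Put
$\mu=\kappa\lambda+c_0\lambda^2$. The weights $2^{-r}e^{\lambda\varphi(r)-\mu r}$ then sum
to at most $1$.

Each runlength sequence with sum $n$ has probability $2^{1-n}$ under the uniform
distribution. So $\E_ne^{\lambda\tilde R-\mu n}$ is twice the probability that a possibly
defective renewal process with these step weights visits $n$. In particular it is at most
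$2$. Applying \eqref{eq:dv} given $|\Yb|$ yields
\begin{align*}
\lambda\,\E\tilde R(\Yb)\le\Delta+\mu s(\ell+1)+\ln2\,.
\end{align*}
Insert this in \eqref{eq:RY}, use $\mu(\ell+1)/2=\theta\kappa+O(\theta\eps)$, and subtract
$s\theta\kappa$ from both sides.
\end{IEEEproof}

\begin{lemma}\label{lem:E}
We have $H(E^s|\Xb,\Yb)=O\big((\theta+H_b)\,\eps\,(s+\Delta)\big)$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:E}]
Call a word \emph{periodic} if any two of its bits at distance two are equal. A word that
occurs in $\Yb$ at two positions differing by one or two is periodic. Let $\tau(\xb)$ be the
sum of the lengths of the longest periodic prefix and the longest periodic suffix of $\xb$.

Condition on the input blocks $\xb_1,\dots,\xb_s$. We claim that, for $j<s$,
\begin{align}\label{eq:one}
H(E_j|\Yb,E^{j-1})\le3(\theta+H_b)\eps\big(\tau(\xb_j)+\tau(\xb_{j+1})\big)\,.
\end{align}
If either block is periodic, this follows from $H(E_j)\le H_b$. Otherwise, let $\ub$ be the
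shortest nonperiodic suffix of $\xb_j$ and $\vb$ the shortest nonperiodic prefix of
$\xb_{j+1}$. Then $|\ub|\le\tau(\xb_j)$ and $|\vb|\le\tau(\xb_{j+1})$. Errors hit $\ub$ and
$\vb$ independently, with probabilities $a=\theta\eps|\ub|$ and $b=\theta\eps|\vb|$.

Say that $d\in\{-1,0,1\}$ \emph{fits} if $\ub\vb$ occurs in $\Yb$ with $\ub$ ending at
position $j\ell+E_1+\dots+E_{j-1}+d$. At most one value fits. Let $\hat E$ be this value,
or $*$ if there is none; it is a function of $(\Yb,E^{j-1})$. If neither $\ub$ nor $\vb$ is
hit, then $E_j$ fits. If at least one of them is not hit, it occurs at the position
prescribed by $E_j$, so no other value fits. Hence $\Pr(\hat E=*)\le a+b$ and
$\Pr(\hat E\notin\{*,E_j\})\le ab$. Condition on the indicator of the latter event and use
$h(z)\le2\sqrt z$. This gives
\begin{align*}
H(E_j|\hat E)\le2\sqrt{ab}+(a+b+ab)\ln3\le3(a+b)\,,
\end{align*}
which proves \eqref{eq:one}. As $E_s$ is determined by $\Yb$ and $E^{s-1}$, the chain rule
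gives
\begin{align}\label{eq:tau}
H(E^s|\Xb,\Yb)\le6(\theta+H_b)\eps\sum_j\E\tau(\Xb_j)\,.
\end{align}

It remains to bound the last sum. If a block has a periodic prefix of length $m$ and an
error at position $i$, its image has a periodic prefix of length $\min(m,i-1)$. The average
of this over $i$ is at least $m/4$ when $\ell\ge2$. The same holds for suffixes, so
$\E\tau(\Xb_j)\le4\E\tau(\Yb_j)$.

A uniform word has a periodic prefix of length $m$ with probability at most $2^{2-m}$, and
likewise for suffixes. By the Cauchy--Schwarz inequality, $\E_ne^{\tau/4}=O(1)$. Applying
\eqref{eq:dv} to $\Yb_j$ given $E_j$ and summing,
\begin{align*}
\frac14\sum_j\E\tau(\Yb_j)
&\le\sum_j\big(\E|\Yb_j|\ln2-H(\Yb_j|E_j)\big)+O(s)\\
&\le\E|\Yb|\ln2-H(\Yb|E^s)+O(s)\le\Delta+O(s)\,.
\end{align*}
The last step uses $H(\Yb|E^s)\ge H(\Yb)-s\ln3$. With \eqref{eq:tau}, the lemma follows.
\end{IEEEproof}

Insert both lemmas in \eqref{eq:conv}. For large $\ell$, the total coefficient of $\Delta$
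is $-1/2+O(\eps)<0$. Letting $s\to\infty$ gives
\begin{align*}
\ell\,C\ln2\le\Phi-H_b\ln2+O\big((\theta+H_b)\eps\big)\,.
\end{align*}
Theorem~\ref{thm:main} with $k=1$ gives $\Phi=\ell C_{SI}\ln2+O(\theta\eps)$, which
completes the proof.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:run}]
Take a common radius $w$ for all the statistics involved.

\emph{a.} Assign a deletion or duplication to the run containing the affected bit. Assign an
insertion to the run of the preceding bit, or to the first run if there is no such bit.
Describe the edit by its position in that run and, for an insertion, by whether the new bit
equals the symbol of the run.

There are $O(r_i)$ edits assigned to run $i$, and their list of descriptions is determined by
$(r_{i-1},r_i)$. Each replaces the segment $(r_{i-1},r_i,r_{i+1})$ of the padded sequence by
a segment of one to five entries, determined by the old segment and the description. For
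example, deleting a run of length one gives the single entry $r_{i-1}+r_{i+1}$. Windows that
do not meet the segment are unchanged. So $G(\omega\xb)-G(\xb)$ is determined by the
description and by $r_{i-2w-1},\dots,r_{i+2w+1}$, and is polynomially bounded in these
runlengths. Multiplying the increments and summing over the edits assigned to run $i$ gives a
polynomially bounded function of the same window.

\emph{b.} We use the standard generating function method for moments \cite{FS}. Expand
$G_1\cdots G_m$ as a sum over run indices $i_1,\dots,i_m$. In each term, mark the runs whose
index is within $w$ of some $i_j$, and call each maximal nonempty stretch of unmarked runs a
gap. The \emph{type} of the term is the resulting string of marks and gaps, together with the
places of $i_1,\dots,i_m$ in it. There are finitely many types. For a given type, the term is
a fixed polynomially bounded function of the marked runlengths, and each gap may hold any
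nonempty runlength sequence.

A runlength sequence with sum $n$ has probability $2\cdot2^{-n}$. A type with $\nu$ gaps
therefore contributes
\begin{align*}
2\,\Psi(z)\Big(\frac{z}{2(1-z)}\Big)^{\nu}
\end{align*}
to $\sum_{n\ge1}z^n\E_n[G_1\cdots G_m]$. Here $\Psi$ is the sum over the marked runlengths,
and it is analytic for $|z|<2$. The generating function is thus meromorphic in $|z|<2$, with
no pole other than $z=1$. The principal part at $1$ contributes a polynomial in $n$, and the
rest contributes $O((2/3)^n)$ by Cauchy's estimate. For $m=1$ we have $\nu\le2$, so
$\E_nG=\mu n+O(1)$ for some $\mu$.

\emph{c.} It suffices to treat $t\ge2$. Flipping bit $i$ also changes only three consecutive
entries of the padded sequence, as in part a. So it changes $G$ by an amount $\delta_i$ that
is polynomially bounded in the total length of the $4w+3$ runs centered at the run of that
bit. This length is stochastically dominated by a sum of $4w+4$ geometric variables. Hence
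$\|\delta_i\|_t=O(1)$, uniformly in $i$ and $n$.

Let $M_1,\dots,M_n$ be the martingale differences of $G$ when the bits are revealed in order.
Then $M_i=-\frac12\E_n[\delta_i|x_1,\dots,x_i]$, so $\|M_i\|_t=O(1)$. Burkholder's inequality
\cite{Bur} states that $\|\sum_iM_i\|_t\le c_t\|(\sum_iM_i^2)^{1/2}\|_t$, where $c_t$ depends
only on $t$. By Minkowski's inequality, the right-hand side is at most
$c_t(\sum_i\|M_i\|_t^2)^{1/2}=O(\sqrt n)$. Since $\E_nG=O(1)$, the claim follows.

\emph{d.} The signs of a uniform word are independent and uniform, which gives the moments of
$S$. For $j=1,2$, let $G_j=\sum_ig_j(r_i)$ with $g_j$ polynomially bounded and
$\sum_{r\ge1}2^{-r}g_j(r)=0$. Write $\hat g(z)=\sum_{r\ge1}g(r)(z/2)^r$. A possibly empty
stretch of runs has generating function $\Omega(z)=\frac{2-z}{2(1-z)}$, so
\begin{align*}
\sum_nz^n\E_nG_1=2\Omega^2\hat g_1\,,\qquad
\sum_nz^n\E_n[G_1G_2]=2\Omega^2\,\widehat{g_1g_2}+4\Omega^3\hat g_1\hat g_2\,.
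\end{align*}
Since $\hat g_1(1)=\hat g_2(1)=0$, the functions $\Omega^2\hat g_1$ and
$\Omega^3\hat g_1\hat g_2$ have at most a simple pole at $1$. Reading off the principal parts,
\begin{align*}
\E_nG_1=-\sum_{r\ge1}\frac{r\,g_1(r)}{2^{r+1}}+O((2/3)^n)\,,\qquad
\E_n[G_1G_2]=n\sum_{r\ge1}\frac{g_1(r)g_2(r)}{2^{r+1}}+O(1)\,.
\end{align*}
The remaining claims follow by taking $g_1=\xi$, and $g_2=\xi$ or $g_2(r)=r-2$.
\end{IEEEproof}

\end{document}
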